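# Conditioning Diffusions Without Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion can be conditioned on a terminal observation, however singular, by a control obtained from least-squares regression. This is the main theorem of Pidstrigach et al. (2025), whose proof combines Malliavin calculus, Watanabe distributions, transition densities and Doob's $h$-transform. We give a proof by elementary Itô calculus. Itô's isometry is applied twice against a smooth test function, and the derivative of the test function cancels. The resulting identity extends at once to every measurable observation, and Lévy's characterisation identifies the regression function as the conditioning control. A likelihood enters only at the end, to give meaning to conditioning on a prescribed null event.

## 1 Introduction

Diffusion bridges, rare-event simulation and guided generative models all require samples of a diffusion given information about its endpoint. Pidstrigach et al. (2025, Theorem 2.1) showed that the necessary control can be learned from unconditioned paths, by regression onto a stochastic integral called the score process. This note gives a simpler proof of their theorem.

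**Conditioning Through Densities.** The original proof identifies both the conditioning control and the regression function with a third object, $\nabla_x\log p(Y=y\mid X_t=x)$. Its difficulty lies in this object: one must construct a density, differentiate it, and integrate by parts against a Dirac mass.

**The Brownian Bridge.** For scalar Brownian motion there is a shorter way, going back to Itô (1978). For a test function $f$ and $r<t\le T$, Gaussian integration by parts gives
$$
\mathbb E\Big[f(B_T)\,\frac{B_t-B_r}{t-r}\,\Big|\,\mathcal F_r\Big]=\mathbb E[f'(B_T)\mid\mathcal F_r].
$$
Using this on the intervals $[r,t]$ and $[s,T]$, we obtain
$$
\mathbb E\Big[f(B_T)\Big(B_t-B_r-\int_r^t\frac{B_T-B_s}{T-s}\,\mathrm ds\Big)\,\Big|\,\mathcal F_r\Big]=0. \tag{1}
$$
Since $f'$ has disappeared, (1) holds for all bounded measurable $f$, and the bridge drift can be read off.

**Outline and Contributions.** The same cancellation proves the general theorem.

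- In Section 2.1 we extend (1) to nonlinear diffusions, with the score process in place of $(B_T-B_s)/(T-s)$.
- In Section 2.2 we deduce the theorem by projection and Lévy's characterisation.
- In Section 3 we compare the argument with the earlier routes.

Appendix A settles two points that the original proof does not discuss: coefficients with unbounded derivatives, and uniqueness in law for the controlled equation. Appendix B credits the ideas we use.

## 2 Theoretical Background and Main Result

Consider the diffusion in $\mathbb R^n$
$$
\mathrm dX_t=b_t(X_t)\,\mathrm dt+\sigma_t(X_t)\,\mathrm dB_t,\qquad X_0=x_0. \tag{2}
$$
The coefficients are smooth, $b$ grows at most linearly, and $\sigma$ is symmetric positive definite with $\sigma$ and $\sigma^{-1}$ bounded. We abbreviate $\sigma_t(X_t)$ to $\sigma_t$. The Jacobian solves
$$
\mathrm dJ_{t|s}=\nabla b_t(X_t)J_{t|s}\,\mathrm dt+\nabla\sigma_t(X_t)J_{t|s}\,\mathrm dB_t,\qquad J_{s|s}=\mathrm{Id}.
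$$

The observation is $Y=G(X_T,\xi)\in\mathbb R^d$, where $G$ is any Borel map and the noise $\xi$ is independent of $B$. We work on a Polish sample space, write $\mathbb P^y=\mathbb P(\,\cdot\mid Y=y)$, and set
$$
\mathcal F_t=\sigma(B_s,X_s:s\le t),\qquad \mathcal G_t=\mathcal F_t\vee\sigma(Y).
$$

Fix a differentiable $\alpha:[0,T]\to\mathbb R^{n\times n}$ with $A_{T|s}=\alpha_T-\alpha_s$ invertible for $s<T$. Least squares requires second moments, so we assume throughout that $\alpha'\in L^2$ and that, for every $t<T$,
$$
\int_0^t\Lambda_s\,\mathrm ds<\infty,\qquad \Lambda_s:=\mathbb E\int_s^T\big(\|J_{q|s}\|^2+\|\alpha'_qJ_{q|s}^\top\|^2\big)\,\mathrm dq. \tag{3}
$$
An everywhere differentiable function with integrable derivative is absolutely continuous, so $A_{T|s}=\int_s^T\alpha'_q\,\mathrm dq$.

A *solution* of a controlled equation means a weak solution on $[0,T)$, started at $x_0$, along which the control is almost surely square integrable on each $[0,t]$, $t<T$. This last requirement is automatic for continuous controls. Nothing is lost at time $T$, because a continuous path on $[0,T]$ is determined by its restriction to $[0,T)$.

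For part (iii) below only, we say that $Y$ has a *regular likelihood* if
$$
\mathbb P(Y\in\mathrm dy\mid\mathcal F_t)=p_t(y\mid X_t)\,\nu(\mathrm dy),\qquad t<T.
$$
Here $\nu$ is a $\sigma$-finite measure on the set $\mathcal Y$ of possible observations, and $p>0$ is Borel. For each $y\in\mathcal Y$, we require that $p_t(y\mid x)$ is $C^{1,2}$ in $(t,x)$ and that $p_t(y\mid X_t)$ is a martingale (the Chapman–Kolmogorov equation). Bayes' formula then selects a conditional law for every $y\in\mathcal Y$:
$$
\mathrm d\mathbb P^y=\frac{p_t(y\mid X_t)}{p_0(y\mid x_0)}\,\mathrm d\mathbb P\quad\text{on }\mathcal F_t,\ t<T. \tag{4}
$$

**Theorem 2.1** (Pidstrigach et al., 2025). *Define the score process and the losses*
$$
\mathcal S_s=A_{T|s}^{-1}\int_s^T\alpha'_qJ_{q|s}^\top\sigma_q^{-\top}\,\mathrm dB_q,\qquad 
\mathcal L_t(u)=\mathbb E\int_0^t\|u_s(X_s;Y)-\mathcal S_s\|^2\,\mathrm ds,
$$
*and put $\mathcal L=\mathcal L_T$. There is a Borel control $u^*$ with the following properties.*

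*(i) Up to $\mathrm ds\otimes\mathbb P$-null sets, $u^*$ is the unique minimiser of $\mathcal L$, unless $\mathcal L\equiv\infty$. In all cases it is the unique control that minimises every $\mathcal L_t$, $t<T$.*

*(ii) For almost every $y$ under the law of $Y$, the equation*
$$
\mathrm dX_t=b_t(X_t)\,\mathrm dt+\sigma_t\sigma_t^\top u_t^*(X_t;y)\,\mathrm dt+\sigma_t\,\mathrm dW_t, \tag{5}
$$
*driven by a Brownian motion $W$, has a solution. Every solution has the conditional law of (2) given $Y=y$.*

*(iii) If $Y$ has a regular likelihood, then $\nabla_x\log p_t(y\mid x)$ is a version of $u^*$. For this version, (ii) holds for every $y\in\mathcal Y$.*

**Remark 2.2** (Relation to the original statement). We have made three points explicit.

1. *Moments.* The original uses smoothness of $\sigma$ and square integrability without stating them. The Malliavin tools it cites are normally applied to coefficients with bounded derivatives. Such bounds imply (3), and we do not assume them. For $\alpha_t=t\,\mathrm{Id}$, condition (3) says exactly that Itô's isometry gives $\mathcal L_t(0)$ a finite value for $t<T$.

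2. *The proviso in (i) is necessary.* Take planar Brownian motion, $\alpha_t=t\,\mathrm{Id}$ and $Y=X_T^1$. The second coordinate of $\mathcal S_s$ is centred, independent of $(X_s,Y)$, and has variance $1/(T-s)$. Hence $\mathcal L(u)=\infty$ for all $u$.

3. *The meaning of "any $y$".* Minimisers and conditional laws are defined only up to null sets, so a claim about every $y$ refers to particular versions. The original takes the versions given by a differentiable likelihood, whose existence it presupposes. That is the content of (iii).

### 2.1 Test Functions and Itô's Isometry

The following is the nonlinear form of (1).

**Proposition 2.3** (Cancellation identity). *For $0\le r<t<T$,*
$$
\mathbb E[D\mid\mathcal G_r]=0,\qquad D:=B_t-B_r-\int_r^t\sigma_s^\top\mathcal S_s\,\mathrm ds.
$$

We use one textbook fact about smooth data, which does not involve ellipticity or densities (Friedman, 1975, Chapter 5). Call the coefficients *tame* if their spatial derivatives of each order $k\ge1$ are bounded. For tame coefficients, $J$ has bounded moments of every order. Moreover, for $f\in C_c^\infty(\mathbb R^n)$ the function $h_s(x)=\mathbb E[f(X_T)\mid X_s=x]$ is a $C^{1,2}$ solution of the backward Kolmogorov equation, and
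$$
\nabla h_s(x)=\mathbb E[J_{T|s}^\top\nabla f(X_T)\mid X_s=x].
$$

*Proof of Proposition 2.3.* Since $A_{T|s}^{-1}$ is bounded on $[0,t]$, condition (3) makes $\mathcal S$ square integrable on $[0,t]\times\Omega$. In particular $D$ is integrable. It suffices to show that
$$
\mathbb E[1_C\,f(X_T)\,D]=0\qquad\text{for all }C\in\mathcal F_r,\ f\in C_c^\infty(\mathbb R^n). \tag{6}
$$
Indeed, a finite signed measure that annihilates $C_c^\infty$ is zero, so (6) then holds for all bounded Borel $f$. For bounded Borel $\varphi$, the choice $f(x)=\mathbb E\varphi(G(x,\xi))$ gives $\mathbb E[1_C\varphi(Y)D]=0$, which is the claim.

We prove (6) here for tame coefficients. Appendix A.1 treats the general case by inserting a cut-off into the same computation.

Put $F=f(X_T)$ and $Z_s=\nabla h_s(X_s)$. Itô's formula gives $F=\mathbb EF+\int_0^T\sigma_q^\top Z_q\cdot\mathrm dB_q$. The Markov property and $J_{T|s}=J_{T|q}J_{q|s}$ give
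$$
J_{q|s}^\top Z_q=\mathbb E[J_{T|s}^\top\nabla f(X_T)\mid\mathcal F_q],\qquad s\le q\le T. \tag{7}
$$
This is a martingale in $q$ that starts at $Z_s$. Itô's isometry therefore yields
$$
\mathbb E[F\mathcal S_s\mid\mathcal F_s]=A_{T|s}^{-1}\int_s^T\alpha_q'\,\mathbb E[J_{q|s}^\top Z_q\mid\mathcal F_s]\,\mathrm dq=Z_s. \tag{8}
$$
A second use of the isometry, followed by (8), gives
$$
\mathbb E[F(B_t-B_r)\mid\mathcal F_r]
=\mathbb E\Big[\int_r^t\sigma_s^\top Z_s\,\mathrm ds\,\Big|\,\mathcal F_r\Big]
=\mathbb E\Big[F\int_r^t\sigma_s^\top\mathcal S_s\,\mathrm ds\,\Big|\,\mathcal F_r\Big]. \tag{9}
$$
This is (6). ∎

### 2.2 Least Squares and Lévy's Characterisation

It remains to project the score process onto what is known at time $s$.

*Proof of Theorem 2.1.* **(i)** Take the conditional expectation of $\mathcal S$ given $(s,X_s,Y)$ under $\mathrm ds\otimes\mathbb P$, on each $[0,t]\times\Omega$ with $t<T$. This defines a Borel function $u^*$ with
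$$
u_s^*(X_s;Y)=\mathbb E[\mathcal S_s\mid X_s,Y]\quad\text{for almost every }s.
$$
By Pythagoras' theorem, for every Borel $u$ and $t\le T$,
$$
\mathcal L_t(u)=\mathcal L_t(u^*)+\mathbb E\int_0^t\|(u_s-u^*_s)(X_s;Y)\|^2\,\mathrm ds.
$$
Since $\mathcal L_t(u^*)\le\mathcal L_t(0)<\infty$ for $t<T$, part (i) follows.

**(ii)** The pair $(\mathcal S_s,Y)$ is a function of $X_s$, of $\xi$, and of the increments of $B$ after time $s$. It is therefore conditionally independent of $\mathcal F_s$ given $X_s$, and so $u_s^*(X_s;Y)=\mathbb E[\mathcal S_s\mid\mathcal G_s]$. By the tower property, we may replace $\mathcal S_s$ with $u_s^*(X_s;Y)$ in Proposition 2.3. Thus
$$
W_t:=B_t-\int_0^t\sigma_s^\top u_s^*(X_s;Y)\,\mathrm ds,\qquad t<T,
$$
is a continuous $(\mathcal G_t)$-martingale. It has the same quadratic variation as $B$, so by Lévy's characterisation it is a $(\mathcal G_t)$-Brownian motion. Substituting $\mathrm dB_t=\mathrm dW_t+\sigma_t^\top u^*_t(X_t;Y)\,\mathrm dt$ into (2) gives (5), with $Y$ in place of $y$.

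Now condition on the $\mathcal G_0$-measurable variable $Y$. For almost every $y$, the following statements hold under $\mathbb P^y$.

- We have $Y=y$, and the control is almost surely square integrable on each $[0,t]$, $t<T$.
- $W$ is an $(\mathcal F_t)$-Brownian motion. Indeed, the identities $\mathbb E[1_Ce^{i\lambda\cdot(W_t-W_r)}\mid Y]=\mathbb P(C\mid Y)\,e^{-\|\lambda\|^2(t-r)/2}$ are needed only for rational $r,t,\lambda$ and for $C$ in a countable algebra generating $\mathcal F_r$.
- The integral $\int\sigma_s\,\mathrm dB_s$ is unchanged, since it is an almost sure limit of Riemann sums along a subsequence.

Hence $X$ solves (5) under $\mathbb P^y$. All solutions have the same law, by the usual Girsanov argument (Lemma A.1).

**(iii)** Fix $y\in\mathcal Y$ and put $v_t(x;y)=\nabla_x\log p_t(y\mid x)$. By Itô's formula, the martingale $M_t=p_t(y\mid X_t)$ satisfies $\mathrm dM_t=M_t\,\sigma_t^\top v_t(X_t;y)\cdot\mathrm dB_t$. By Girsanov's theorem, $B-\int\sigma_s^\top v_s(X_s;y)\,\mathrm ds$ is a Brownian motion under the measure (4). Under this measure $X$ therefore solves (5) with control $v$, and Lemma A.1 gives uniqueness in law.

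For almost every $y$, the process $W$ from (ii) is a Brownian motion for the same measure and filtration. The difference of the two Brownian motions is a continuous martingale of finite variation, so it vanishes. Thus $v_s(X_s;Y)=u_s^*(X_s;Y)$ almost everywhere. ∎

## 3 On the Comparison with Earlier Proofs

Identity (8) is the Bismut–Elworthy–Li formula for a smooth function, and its derivation is the martingale argument of Elworthy and Li (1994). Substituting that argument into the original proof already removes Malliavin derivatives, and gives the simplest earlier route we know. That route still has four further steps:

1. prove that the transition density exists and is positive and differentiable;
2. transfer (8) from smooth functions to this density;
3. pass from $X_T$ to $Y$, differentiating under an integral sign;
4. apply the $h$-transform.

The first two steps rest on parabolic regularity theory or on Watanabe's calculus. Our proof of (i) and (ii) replaces all four by the single line (9) and Lévy's characterisation.

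The saving comes from the order of operations. The right-hand side of (8) is a gradient, so extending (8) to singular data is a regularity problem. We first eliminate the gradient, and extending (6) needs only that a measure is determined by test functions.

The $h$-transform computation appears only in (iii), where the likelihood is part of the statement. Even there, no Dirac mass is differentiated. The generalised Tweedie formula of Pidstrigach et al. (2025), their key lemma, now follows from the theorem in its almost-everywhere form:
$$
\mathbb E[\mathcal S_s\mid X_s,Y]=\nabla_x\log p_s(Y\mid X_s).
$$

## 4 Conclusion

Given the past and the observation, $\mathrm dB_s$ and $\sigma_s^\top\mathcal S_s\,\mathrm ds$ have the same mean. This fact can be checked on smooth test functions, and it implies that regression onto the score process learns the conditioning control. One argument covers noisy, partial, discrete and exact observations.

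## A Proofs

### A.1 Proposition 2.3 for Unbounded Derivatives

We prove (6) without assuming tameness. The idea is to switch off all integrands before $X$ leaves a large ball.

**The cut-off.** Linear growth and Kolmogorov's criterion show that the $\frac13$-Hölder constant $K$ of $X$ on $[0,T]$ has moments of every order. For $R>0$ set
$$
\ell_q=\int_0^q\!\!\int_0^s\frac{\|X_s-X_a\|^9}{(s-a)^3}\,\mathrm da\,\mathrm ds,\qquad \chi_q=(1-\ell_q/R)^+ .
$$
The process $\chi$ is adapted and has Lipschitz paths. Since $0\le\ell'\le TK^9$,
$$
|1-\chi_q|+|\chi'_q|\le (T+T^2)K^9/R. \tag{10}
$$
The inequality of Garsia et al. (1970), with $\Psi(z)=z^9$ and modulus $z^{1/3}$, states that $\|X_q-x_0\|^9\le c\,q\,\ell_q$ for any continuous path, where $c$ is an absolute constant. Hence $X$ stays in a deterministic ball until $\chi$ reaches zero, and $\chi$ remains zero afterwards. Define
$$
\mathcal S_s^\chi=-A_{T|s}^{-1}\int_s^T(\chi_qA_{T|q})'J_{q|s}^\top\sigma_q^{-\top}\,\mathrm dB_q,\qquad
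D^\chi=\int_r^t\chi_s\,\mathrm dB_s-\int_r^t\sigma_s^\top\mathcal S_s^\chi\,\mathrm ds.
$$
Replacing $\chi$ by $1$ would give back $\mathcal S_s$ and $D$.

**The identity with cut-off.** Let $\psi_m\in C_c^\infty(\mathbb R^n;[0,1])$ equal $1$ on the ball of radius $m$. The coefficients $\psi_mb$ and $\psi_m\sigma+(1-\psi_m)\mathrm{Id}$ are tame, and the second has a bounded inverse. Let $X^m$ be the corresponding solution driven by $B$, and keep the same $\chi$. For large $m$ the two systems and their Jacobians agree until $\chi$ vanishes, so they have the same $D^\chi$.

Now work in the tame system, with $F=f(X_T^m)$. Itô's isometry applies because $K$ and the Jacobian have all moments. Since $(\chi_qA_{T|q})'$ is adapted and $A_{T|T}=0$, the isometry and (7) give
$$
\mathbb E[F\mathcal S_s^\chi\mid\mathcal F_s]
=-A_{T|s}^{-1}\,\mathbb E\Big[\Big(\int_s^T(\chi_qA_{T|q})'\,\mathrm dq\Big)J_{T|s}^\top\nabla f(X_T^m)\,\Big|\,\mathcal F_s\Big]=\chi_sZ_s .
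$$
As in (9), both terms of $FD^\chi$ then have conditional mean $\mathbb E[\int_r^t\chi_s\sigma_s^\top Z_s\,\mathrm ds\mid\mathcal F_r]$. Thus $\mathbb E[1_Cf(X_T^m)D^\chi]=0$. Almost surely $X_T^m=X_T$ for large $m$, so dominated convergence gives
$$
\mathbb E[1_Cf(X_T)D^\chi]=0. \tag{11}
$$

**Removing the cut-off.** We have $-(\chi_qA_{T|q})'-\alpha_q'=(\chi_q-1)\alpha_q'-\chi_q'A_{T|q}$. The Burkholder–Davis–Gundy inequality in $L^1$, the bound (10) and Cauchy–Schwarz give, for $s\le t$,
$$
\mathbb E\|\mathcal S_s^\chi-\mathcal S_s\|\le\frac{c_t}{R}\,(\mathbb EK^{18})^{1/2}\Lambda_s^{1/2},
$$
with $c_t$ independent of $s$ and $R$. Also $\int_r^t\chi_s\,\mathrm dB_s\to B_t-B_r$ in $L^2$ as $R\to\infty$. By (3), $D^\chi\to D$ in $L^1$, and (11) becomes (6). ∎

### A.2 Uniqueness in Law

The following argument is standard; compare Karatzas and Shreve (1991, Proposition 5.3.10).

**Lemma A.1.** *For any Borel control $v$, all solutions of $\mathrm dX_t=(b_t(X_t)+\sigma_t\sigma_t^\top v_t(X_t))\,\mathrm dt+\sigma_t\,\mathrm dW_t$ have the same law.*

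*Proof.* Take a solution under a measure $\mathbb P$, and set
$$
\theta_s=\sigma_s^\top v_s(X_s),\qquad \tau_k=\inf\Big\{t:\int_0^t\|\theta_s\|^2\,\mathrm ds\ge k\Big\}\wedge(T-T/k).
$$
By Girsanov's theorem, $\tilde B=W+\int_0^{\cdot\wedge\tau_k}\theta_s\,\mathrm ds$ is a Brownian motion under an equivalent measure $\mathbb Q$, and
$$
\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}=\exp\Big(\int_0^{\tau_k}\theta_s\cdot\mathrm d\tilde B_s-\frac12\int_0^{\tau_k}\|\theta_s\|^2\,\mathrm ds\Big).
$$
By pathwise uniqueness, $X$ agrees up to $\tau_k$ with the strong solution of (2) driven by $\tilde B$. Hence $\tau_k$, the stopped path $X_{\cdot\wedge\tau_k}$ and $\mathrm d\mathbb P/\mathrm d\mathbb Q$ are functionals of $\tilde B$ that do not depend on the chosen solution. This determines the $\mathbb P$-law of $X_{\cdot\wedge\tau_k}$. Finally, $\tau_k\uparrow T$ almost surely. ∎

## B Related Work

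The theorem and the loss are due to Pidstrigach et al. (2025), and the projection in part (i) follows their proof. The survey of Mirafzali and Marinescu (2026) presents their score formula as an integration by parts on Wiener space. The stochastic weight goes back to Bismut (1984) and Elworthy and Li (1994). Ma and Zhang (2002) use it, as we do in (8), to represent a martingale integrand. Howard et al. (2026) derive a counterpart of (7) under the conditioned law, starting from the $h$-transform.

Treating conditioning as an enlargement of the filtration is classical. The Brownian case is due to Itô (1978); see also Mansuy and Yor (2004). Testing increments against functions of the added variable is the method of Yor (1997, Chapter 12). Imkeller et al. (2001), Baudoin (2004) and Kohatsu-Higa (2007) combine enlargement with Malliavin integration by parts. Our contribution is to prove Theorem 2.1 directly from the cancellation in Proposition 2.3, without differentiating a conditional law.

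Aydın and Başar (2026) obtain score-free regression formulae that also cover degenerate diffusions. They assume a square-integrable conditional Radon–Nikodym derivative, and recover the control as a limit of regressions over shrinking time windows. Their targets differ from the score process considered here.

Localising the weight by an adapted cut-off is an idea of Thalmaier (1997). Building the cut-off from the Garsia–Rodemich–Rumsey inequality follows the dominating processes of Gobet and Kohatsu-Higa (2003).
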